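# Copy-Faithful Group Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The Faithful Group Shapley Value (FGSV) is immune to *shell company attacks*, in which a provider splits its data among several accounts. Lee, Liu, Tang and Zhang left open whether this protection can be combined, for general utility functions, with a defense against *copier attacks*. We answer this question for platforms that record arrival order and can score the novelty of a submission. Let $n$ be the number of submissions that are not evident copies, and let $\eta$ be the attacker's ability to disguise a copy, relative to the platform's margin of tolerance. We construct a valuation under which any number of shell companies and disguised copies changes the payments by $O(\eta\log n)$ in total, for every normalized utility. This rate is optimal. It cannot be reached by deduplicating without consulting the utility: the optimal rate for linear rules is $\Theta(\eta\sqrt n)$. We also determine the cost of a defense. For $n^{-1/2}\lesssim\eta\lesssim1/\log n$, the necessary and sufficient number of utility evaluations is $\exp(\widetilde\Theta(n\eta^2))$. For submodular utilities, a simple polynomial-time rule attains the optimal rate. The main tool is a Lipschitz rounding theorem for arbitrary vector-valued set functions.

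## 1 Introduction

Data Shapley [1, 2] divides the performance of a model among its training points. Once the division determines payments, providers have a reason to manipulate it. Lee et al. [3] showed that a provider can profit from splitting its data among shell companies. Their FGSV removes this incentive by paying each group the sum of its members' Shapley values. FGSV still pays for copies, however, including copies submitted by a "pure infringer" who owns no data. They closed with the problem of defending against both attacks for general utilities.

Existing defenses rely on special utilities or on knowing what was copied. Agarwal et al. [4] discourage replication by discounting similar submissions. Han et al. [5] treat replication in submodular games, and Falconer et al. [6] redesign the utility. The priority-aware Shapley value [7] takes a precedence graph, such as the lineage of the data, as input. Clone-robust weights [8] handle approximate copies but involve no utility. The closest work is that of Burnat and Davidson [9], who cluster near-duplicates before valuation and need no arrival order. Their exact guarantee covers attacks that leave the clusters and their representatives unchanged. For other attacks, their bound contains the resulting drift of the Shapley values as a term, which they leave uncontrolled.

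This drift is the central difficulty. Exact copies are easy to remove. Disguised copies force the platform to use a tolerance, and some submissions will lie near that tolerance. An attacker can push these across it, which changes the game among everyone else. The natural repair is to randomize the deduplication. We show that for general utilities this repair fails unless the disguise is about $\sqrt n$ times smaller than the margin.

We propose the **Copy-Faithful Group Shapley Value (CFGSV)**, which chooses its random deduplication by looking at the utility. It reduces the required ratio from $\sqrt n$ to $\log n$, with no submodularity or stability assumption. The table gives the optimal worst-case change in payments, with all rates capped at a constant.

| Class of rules | General utilities | Submodular utilities |
|---|---|---|
| Deterministic deduplication | $\Theta(1)$ | $\Theta(1)$ |
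| Linear sound rules | $\Theta(\eta\sqrt n)$ | $\Theta(\eta\log n)$ |
| All sound rules | $\boldsymbol{\Theta(\eta\log n)}$ | $\Theta(\eta\log n)$ |

We then determine, up to logarithmic factors in the exponent, how many utility evaluations a defense needs between the two thresholds.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and logarithms are natural.

## 2 Preliminaries: FGSV and the copier attack

**Faithful Group Shapley Value.** A *ledger* $\mathcal D=(z_1,z_2,\dots)$ is a finite sequence of entries from a space $\mathcal Z$, in order of arrival. A utility $U$ is a real function of finite multisets with $U(\varnothing)=0$. For a set $K$ of entries, define

$$
\mathrm{SV}_K(i):=\sum_{S\subseteq K\setminus\{i\}}\frac{|S|!\,(|K|-|S|-1)!}{|K|!}\{U(S\cup\{i\})-U(S)\},\qquad i\in K,
$$

and $\mathrm{SV}_K(i):=0$ for $i\notin K$. If the platform keeps $K$, a group $A$ receives $\mathrm{FGSV}_K(A):=\sum_{i\in A}\mathrm{SV}_K(i)$.

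Fix $n\ge2$. We call $U$ *normalized* if $\|\mathrm{SV}_K\|_1\le1$ whenever $|K|\le n$. This only sets the unit of payment, since every bounded utility is normalized after rescaling. By a *monotone* utility we mean a nondecreasing one with values in $[0,1]$. Such utilities are normalized. *Submodular* utilities are always assumed monotone.

**Novelty.** A *novelty function* assigns a number $\rho(z\mid S)\in[0,\infty]$ to each point $z$ and finite set $S$. We require that it be nonincreasing in $S$ and that

$$
\rho(z\mid S)\le\rho(z\mid S\cup S')+\max_{z'\in S'}\rho(z'\mid S).\tag{1}
$$

Three examples are:

- the distance from $z$ to $S$ in any pseudometric;
- the distance from $z$ to the convex hull of $S$ in a normed space, which covers mixtures of several sources;
- the number of rounds needed to produce $z$ from $S$ with a given family of editing or generation tools.

The platform fixes two radii $0\le r_0<r_1$ and gives entry $i$ the *score*

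$$
x_i:=\chi\Big(\frac{\rho(z_i\mid z_1,\dots,z_{i-1})-r_0}{r_1-r_0}\Big),\qquad \chi(t):=\min\{1,\max\{0,t\}\}.
$$

Entries of score $0$ are evident copies, and entries of score $1$ are evidently original. An entry is *eligible* if its score is positive. A *cleaning* is any set $K$ with

$$
\{i:x_i=1\}\subseteq K\subseteq\{i:x_i>0\}.
$$

We make no assumption on how the scores of honest entries are distributed.

**Copier attack.** An *$\varepsilon$-attack* turns $\mathcal D$ into $\mathcal D'$ by inserting any number of entries at any positions. Each inserted entry must have novelty at most $\varepsilon$ relative to the entries of $\mathcal D$ that precede it. The sources may belong to anyone, and ownership may be divided among shell companies at will. We take $\varepsilon>0$ and write

$$
\eta:=\varepsilon/(r_1-r_0).
$$

To compare the two ledgers, we give inserted entries score and payment zero in $\mathcal D$.

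**Two obstructions.** The first part of the next proposition, which is close to an observation in [4], explains why we use arrival order. The second shows that ordinary deduplication is not enough.

**Proposition 1.**

1. *If a rule distributes the whole utility of the ledger and pays identical entries equally, then for some submodular utility a pure infringer can collect a share arbitrarily close to $1$.*
2. *Let $\rho$ be the distance on $\mathcal Z=\mathbb R$, and let $0<\varepsilon\le r_0$. If a rule pays $\mathrm{SV}_K$ for a deterministically chosen cleaning $K$, then for some submodular utility an $\varepsilon$-attack raises a group's payment by $1/2$.*

## 3 Our method

### 3.1 Copy faithfulness and the Copy-Faithful Group Shapley Value (CFGSV)

A *rule* $\nu$ assigns a payment $\nu_i(\mathcal D,U)$ to each entry, without reference to ownership. A group $A$ receives $\nu(A):=\sum_{i\in A}\nu_i$. Every rule of this form satisfies the faithfulness axiom of [3] exactly, so shell companies have no effect.

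**Definition 1 (Soundness).** A rule is *sound* if, for every group $A$,

$$
\min_K\mathrm{FGSV}_K(A)\le\nu(A)\le\max_K\mathrm{FGSV}_K(A),
$$

where $K$ ranges over the cleanings of the ledger.

A sound rule respects every bound on a group's payment on which all cleanings agree. It pays nothing to null players or evident copies, and it equals FGSV when all entries are evidently original. Any *randomized cleaning*, which pays $\mathbb E[\mathrm{SV}_K]$ for a random cleaning $K$, is sound and distributes exactly $\mathbb E[U(K)]$.

**Definition 2 (Vulnerability).** The *vulnerability* of $\nu$ on a class of utilities is

$$
\Gamma(\nu):=\sup\|\nu(\mathcal D',U)-\nu(\mathcal D,U)\|_1 .
$$

The supremum is over $U$ in the class and over $\varepsilon$-attacks in which at most $n$ entries are eligible in $\mathcal D$ or $\mathcal D'$.

Thus $\Gamma$ bounds the sum of all gains and all losses, over any partition into groups. If $\varepsilon\le r_0$, no inserted entry is eligible, so the copies do not count toward $n$.

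**Theorem 1.** *For every novelty function, every $n\ge2$ and every $\varepsilon>0$, there is a randomized cleaning whose vulnerability on the class of all normalized utilities satisfies*

$$
\Gamma\lesssim\eta\log n .
$$

*It depends only on the scores and on the utilities of sets of eligible entries.*

We call this rule CFGSV. The rule built for one value of $\varepsilon$ satisfies the bound for all larger values too. The proof uses only that scores move by at most $\eta$. It therefore also covers errors in the novelty detector, and attackers who raise their own scores by $\eta$ without changing the utility.

### 3.2 Constructing CFGSV by Lipschitz rounding

The first step is to forget the attack and keep only its effect on scores.

**Lemma 1.** *The score vectors before and after an $\varepsilon$-attack satisfy $\|x-x'\|_\infty\le\eta$.*

We must therefore round $x$ to a random set $K$ so that $\mathbb E[\mathrm{SV}_K]$ is Lipschitz from $\ell_\infty$ to $\ell_1$. Three observations show how.

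**Key observation 1.** *Only the mean payment has to be stable, and the law of $K$ does not.* That law lives on $2^n$ sets, whereas a payment vector can be encoded as a distribution on $2n+1$ symbols.

**Key observation 2.** *By duality, it suffices to achieve stability on average along every reversible random walk on score vectors.*

**Key observation 3 (Informal).** *A stationary reversible walk with steps of size $\eta$ stays near its start for $T\asymp1/(\eta^2\log n)$ steps. Averaging payments over those steps reduces their one-step variation to $\sqrt{(\log n)/T}\asymp\eta\log n$.*

This use of reversible walks comes from Ball's work on Lipschitz extension [10]. Our problem has two further constraints. The output must lie exactly in a polytope that varies with $x$, and it may depend only on data that are present. The next theorem meets both. Let $\mathbb B$ be the unit ball of $\ell_1^N$.

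**Theorem 2 (Lipschitz rounding).** *Let $N\ge2$ and $\delta>0$. There is a map $f$, defined for all $x\in[0,1]^N$ and all tables $F:2^{[N]}\to\mathbb B$, such that:*

1. *$f(x,F)\in\operatorname{conv}\{F(K):\{x=1\}\subseteq K\subseteq\{x>0\}\}$;*
2. *$f(x,F)$ depends on $F$ only through its values on subsets of $\{x>0\}$;*
3. *$\|f(x,F)-f(x',F)\|_1\lesssim\max\{\delta,\|x-x'\|_\infty\}\log N$.*

When $F(K)$ is the uniform distribution on $K$, this is essentially the sparse soft-max guarantee of Epasto et al. [11]. Theorem 2 shows that an arbitrary table costs no more. In particular, Theorem 1 holds with any normalized valuation in place of the Shapley value.

Algorithm 1 summarizes the rule. It uses a lookup map $g$, which solves a finite linear program that does not depend on the data (Lemma 4, with $N=n$).

> **Algorithm 1: CFGSV**
>
> **Input:** ledger $\mathcal D$, utility $U$, bound $n$, resolution $L$.
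>
> 1. Compute the scores $x$. Give the eligible entries distinct uniformly random labels in $[n]$. Unused labels get score $0$.
> 2. Compute $F(K)=\mathrm{SV}_K$ for all sets $K$ of eligible entries. Obtain $\widehat F$ by rounding each coordinate toward zero to a multiple of $n^{-2}$.
> 3. Draw $\xi$ uniformly from $\{0,\dots,L/4-1\}^n$ and set $h=(\lfloor Lx\rfloor-\xi)_+$.
> 4. Evaluate $g$ at $h$ and the restriction of $\widehat F$ to subsets of $\{h>0\}$. Project the result in $\ell_1$ onto $\operatorname{conv}\{F(K):\{h\ge3L/4\}\subseteq K\subseteq\{h>0\}\}$.
>
> **Return** the average of the projection over the labels and $\xi$.

### 3.3 Optimality and the price of linearity

All our lower bounds hold already on the real line.

**Theorem 3.** *Let $\rho$ be the distance on $\mathbb R$, let $\varepsilon\le r_0$, and let $n\ge12$.*

1. *Every sound rule has $\Gamma\gtrsim\min\{1,\eta\log n\}$ on submodular utilities.*
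2. *Every sound rule that is linear in $U$ has $\Gamma\gtrsim\min\{1,\eta\sqrt n\}$ on monotone utilities.*

*In both cases, some attack increases a group's payment by this order.*

Part 1 shows that Theorem 1 is optimal. It is a version for ledgers of the soft-max lower bound in [11]. Part 2 applies to every randomized cleaning that does not consult the utility, since all of these are linear. An optimal defense must therefore give up Shapley's linearity axiom.

### 3.4 Computational complexity

As in [3], we count utility evaluations. Call an algorithm a *defense* if there is a sound rule with $\Gamma\le0.1$ on monotone utilities that it estimates in the following sense. Given a ledger with at most $n$ eligible entries, a group, and oracle access to a monotone $U$, it returns the group's payment to within $0.01$ with probability at least $2/3$. Let $N_{\rm eval}$ be the least worst-case number of evaluations of a defense.

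**Theorem 4.**

1. *Let $\eta\le1$ and $\Lambda:=3\log(n/\eta)$. For every novelty function and every integer $1\le b\le n$, there is a randomized cleaning that can be sampled with $2^{6\Lambda b}\operatorname{poly}(n/\eta)$ evaluations and satisfies*
$$
\Gamma\lesssim\Lambda^{5/2}\,\eta\sqrt{n/b}
$$
*on monotone utilities.*
2. *There are universal constants $C_0,c_0>0$ with the following property. If $\rho$ is the distance on $\mathbb R$, $\varepsilon\le r_0$ and $C_0/\sqrt n\le\eta\le c_0/\log n$, then*
$$
n\eta^2\lesssim\log N_{\rm eval}\lesssim n\eta^2\log^6n .
$$

The lower bound allows nonlinear rules and adaptive queries. For example, at $\eta=n^{-1/4}$ the vulnerability of CFGSV tends to zero, yet every defense needs $\exp(\Omega(\sqrt n))$ evaluations.

### 3.5 Examples of polynomial-time defenses

*Thinning with link $q$* keeps each entry $i$ independently with probability $q(x_i)$. It is linear. One thinned set and one random ordering give an unbiased estimate of all payments from at most $n$ evaluations.

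**Proposition 2.** *On normalized utilities, thinning satisfies the following bounds.*

1. *With $q(x)=\sin^2(\pi x/2)$, we have $\Gamma\le\pi\eta\sqrt n$.*
2. *With $q(x)=(n^x-1)/(n-1)$, we have $\Gamma\le6\eta\log n$ on submodular utilities.*
3. *With the link of part 2, we have $\Gamma\le\{5+\beta(1+\log n)\}\eta\log n$ on utilities such that*
$$
|U(R)-U(R\setminus\{i\})-U(R\setminus\{j\})+U(R\setminus\{i,j\})|\le\beta/|R|^2
$$
*for all $R$ and all distinct $i,j\in R$.*

Parts 1 and 2 match the two bounds of Theorem 3. The condition in part 3 is a deletion analogue of the second-order stability that [3] verifies for regularized empirical risk minimization.

## 4 Conclusion and discussion

Given arrival order and a novelty function, one rule can resist both the shell company attack and the copier attack for general utilities. A margin of order $\log n$ times the disguise is necessary and sufficient. Linear rules need a ratio of order $\sqrt n$, and so, up to logarithmic factors, do rules that use polynomially many evaluations.

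These results have limits. Theorems 1 and 4 count utility evaluations only. The linear program behind them is doubly exponential in size, so the practical rules are those of Proposition 2. Our attacks do not include withholding or reordering genuine data. A copy disguised beyond $r_1$ is treated as original, as it must be by any sound rule. It remains open to find an explicit formula for the map in Theorem 2 and to remove the factor $\log^6n$ from Theorem 4.

## A Proofs

### A.1 Proof of Proposition 1

We first define the ledgers used in all the lower bounds. Assume $\varepsilon\le r_0$, and put $L:=\lceil1/\eta\rceil$ and $\Delta:=(r_1-r_0)/L\le\varepsilon$. Call $u_j:=3jr_1$, for $j\in[k]$, the *useful points*. For a vector of *levels* $h\in\{0,\dots,L\}^k$, the ledger $\mathcal D(h)$ lists, for $j=1,\dots,k$ in turn,

$$
u_j-r_1,\quad u_j-r_1+\Delta,\quad\dots,\quad u_j-r_1+(L-h_j)\Delta,\quad u_j .
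$$

In each such run, the first entry has score $1$, the useful point has score $h_j/L$, and all other entries have score $0$. So at most $2k$ entries are eligible. Lowering any set of positive levels by one is a single $\varepsilon$-attack.

Our utilities depend only on which useful points are present. All other entries are null players and do not affect any Shapley value.

*Proof of Proposition 1.* For part 1, let $U=1$ on all nonempty multisets. An infringer who appends $m$ exact copies to a one-entry ledger receives $m/(m+1)$.

For part 2, take $k=2$ and let $U$ indicate that some useful point is present. Consider $\mathcal D(L,L),\mathcal D(L,L-1),\dots,\mathcal D(L,0)$. The point $u_1$ is always kept. The point $u_2$ is kept at the start and dropped at the end. At an attack where it goes from kept to dropped, the payment of $u_1$ rises from $1/2$ to $1$. ∎

### A.2 Proofs of Lemma 1 and Theorem 1

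*Proof of Lemma 1.* Let $z$ be an entry of $\mathcal D$. Let $S$ be the entries of $\mathcal D$ before it, and $S'$ the inserted entries before it. Monotonicity gives $\rho(z'\mid S)\le\varepsilon$ for all $z'\in S'$. By (1),

$$
\rho(z\mid S)-\varepsilon\le\rho(z\mid S\cup S')\le\rho(z\mid S).
$$

So the score of $z$ moves by at most $\eta$. An inserted entry has novelty at most $\varepsilon$ in $\mathcal D'$, and hence score at most $\eta$. ∎

*Proof of Theorem 1.* On ledgers with more than $n$ eligible entries, keep all eligible entries. Otherwise, label the eligible entries by a uniformly random injection into $[n]$, and give unused labels score zero. Let $F(K)\in\mathbb B$ be the Shapley vector of the entries with labels in $K$.

Apply Theorem 2 with $N=n$ and $\delta=\eta$. Pay each eligible entry its coordinate of $f(x,F)$, averaged over the labeling. By property 1, this is a randomized cleaning.

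Given an attack, label the at most $n$ entries that are eligible in either ledger by one uniform injection. Its restriction to the eligible entries of each ledger is again uniform. Let $F$ be the table of all these entries. By property 2, the payments for this labeling are $f(x,F)$ and $f(x',F)$, with the same $F$. Property 3 and Lemma 1 bound their distance by $O(\eta\log n)$. Averaging over the labeling finishes the proof. ∎

### A.3 Proof of Theorem 2

In the next two lemmas, $(X_t)_{t\ge0}$ is a stationary reversible Markov chain on a finite set, and $T\ge1$ is an integer. Both lemmas follow known methods, and we prove them in A.3.1. The first combines Cesàro averaging [12] with an entropy increment argument as in [13]. The second uses the forward–backward martingale decomposition of Lyons and Zheng, as in [14].

**Lemma 2 (Smoothing).** *Let $y$ map states to $\mathbb B$, and put $g(s):=\frac1T\sum_{t=0}^{T-1}\mathbb E[y(X_t)\mid X_0=s]$. Then*

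$$
\mathbb E\|g(X_0)-g(X_1)\|_1\le\sqrt{2\log(2N+1)/T}+2/T .
$$

**Lemma 3 (Confinement).** *If a real function $a$ satisfies $|a(X_1)-a(X_0)|\le1$ almost surely, then for $u>0$,*

$$
\mathbb P\Big(\max_{t\le T}|a(X_t)-a(X_0)|>\tfrac32u+1\Big)\le4e^{-u^2/(2T)}.
$$

Choose a multiple $L$ of $32$, with $L\ge1/\delta$, large enough that

$$
T:=\Big\lfloor\frac{L^2}{512\log(16N^2)}\Big\rfloor\ge1 .
$$

Put

$$
\gamma:=2\Big(\sqrt{2\log(2N+1)/T}+2/T\Big)\lesssim\frac{\log N}{L}.
$$

A *state* is a pair $s=(h,\Phi)$, where $h\in\{0,\dots,L\}^N$ and $\Phi$ maps the subsets of $\{h>0\}$ to $\mathbb B\cap N^{-2}\mathbb Z^N$. There are finitely many states. Two states $(h,\Phi)$ and $(h',\Phi')$ are *adjacent* if $\|h-h'\|_\infty\le1$ and their tables agree wherever both are defined. Put

$$
P(s):=\operatorname{conv}\{\Phi(K):\{h\ge3L/4\}\subseteq K\subseteq\{h>0\}\}.
$$

All distances to sets below are in $\ell_1$.

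**Lemma 4 (Approximate selection).** *There is a map $g$ from states to $\mathbb B$ such that $\|g(s)-g(s')\|_1\le\gamma$ for adjacent states and $\operatorname{dist}(g(s),P(s))\le1/N$ for all states.*

*Proof of Theorem 2.* We correct $g$ so that it lies in the exact polytope, and then smooth the correction.

Round each coordinate of $F$ toward zero to a multiple of $N^{-2}$, obtaining $\widehat F$. Then $\widehat F(K)\in\mathbb B$ and $\|\widehat F(K)-F(K)\|_1\le1/N$. For $h\in\{0,\dots,L\}^N$, let $s(h)$ consist of $h$ and the restriction of $\widehat F$ to subsets of $\{h>0\}$. Let $p(h)$ be the lexicographically first nearest point to $g(s(h))$ in

$$
\operatorname{conv}\{F(K):\{h\ge3L/4\}\subseteq K\subseteq\{h>0\}\}.
$$

By Lemma 4, the correction $e(h):=p(h)-g(s(h))$ satisfies $\|e(h)\|_1\le2/N$. With $\xi$ uniform on $\{0,\dots,L/4-1\}^N$, define

$$
f(x,F):=\mathbb E\,p\big((\lfloor Lx\rfloor-\xi)_+\big).
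$$

A coordinate with $x_i=1$ always receives a level above $3L/4$. A coordinate with $x_i=0$ always receives level $0$. This gives properties 1 and 2.

For property 3, suppose first that $h=\lfloor Lx\rfloor$ and $h'=\lfloor Lx'\rfloor$ satisfy $\|h-h'\|_\infty\le1$. For each $\xi$, the states $s((h-\xi)_+)$ and $s((h'-\xi)_+)$ are adjacent. So the $g$-parts of $f$ differ by at most $\gamma$.

The laws of $h-\xi$ and $h'-\xi$ are products whose factors differ by at most $8/L$ in $\ell_1$. So the $e$-parts differ by at most $(2/N)(8N/L)=16/L$.

In general, $h$ and $h'$ are joined by at most $L\|x-x'\|_\infty+1$ such steps. Each costs at most $\gamma+16/L\lesssim(\log N)/L$. Since $1/L\le\delta$, property 3 follows. ∎

#### A.3.1 Technical lemmas used in the proof of Theorem 2

*Proof of Lemma 2.* Let $e_1,\dots,e_N$ be the standard basis. Given the chain, draw $Y\in\{0,\pm e_1,\dots,\pm e_N\}$ as follows. It equals $\operatorname{sign}(y_j(X_0))e_j$ with probability $|y_j(X_0)|$, and it equals $0$ with the remaining probability. By reversibility,

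$$
g_t(s):=\mathbb E[y(X_t)\mid X_0=s]=\mathbb E[Y\mid X_t=s].
$$

Given $X_t$, the variables $Y$ and $X_{t+1}$ are independent. Writing $H$ for entropy and using Pinsker's inequality,

$$
\begin{aligned}
H(Y\mid X_{t+1})-H(Y\mid X_t)&=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X_t)\,\big\|\,\mathrm{Law}(Y\mid X_{t+1})\big)\\
&\ge\tfrac12\,\mathbb E\|g_t(X_t)-g_{t+1}(X_{t+1})\|_1^2 .
\end{aligned}
$$

The left side telescopes to at most $\log(2N+1)$. By stationarity,

$$
\sum_{t=0}^{T-1}\mathbb E\|g_t(X_0)-g_{t+1}(X_1)\|_1^2\le2\log(2N+1).
$$

Finally,

$$
g(X_0)-g(X_1)=\frac1T\sum_{t=0}^{T-1}\{g_t(X_0)-g_{t+1}(X_1)\}+\frac{g_T(X_1)-g_0(X_1)}{T}.
$$

Apply Cauchy–Schwarz to the sum, and bound the last term by $2/T$. ∎

*Proof of Lemma 3.* Let $\bar a(s):=\mathbb E[a(X_1)-a(X_0)\mid X_0=s]$, so that $|\bar a|\le1$. Define

$$
D_t:=a(X_t)-a(X_{t-1})-\bar a(X_{t-1}),\qquad D_t^*:=a(X_{t-1})-a(X_t)-\bar a(X_t).
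$$

The sequence $D_1,\dots,D_T$ consists of martingale differences. By reversibility, so does $D_T^*,\dots,D_1^*$. Conditionally, each difference lies in an interval of length $2$. By the maximal Azuma–Hoeffding inequality, all partial sums of both sequences are at most $u$ in absolute value, except with probability $4e^{-u^2/(2T)}$.

On that event, the identity

$$
2\{a(X_t)-a(X_0)\}=\sum_{i\le t}D_i-\sum_{i\le t}D_i^*+\bar a(X_0)-\bar a(X_t)
$$

has right side at most $u+2u+2$ in absolute value. Here the second sum is a difference of two partial sums of the reversed sequence. ∎

*Proof of Lemma 4.* Give each adjacent pair the loss $\|g(s)-g(s')\|_1/\gamma$, and each state the loss $N\operatorname{dist}(g(s),P(s))$. These are finitely many continuous convex functions of $g$ on a compact convex set. By the minimax theorem, it suffices to find, for each probability distribution on the losses, a $g$ with expected loss at most $1$.

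Fix such a distribution and draw a loss from it. If the loss belongs to a pair, let $(X_0,X_1)$ be that pair in random order. If it belongs to a state $s$, let $X_0=X_1=s$. The pair $(X_0,X_1)$ is exchangeable, so it extends to a stationary reversible chain that moves only between adjacent states. The expected loss of any $g$ is at most

$$
\gamma^{-1}\mathbb E\|g(X_0)-g(X_1)\|_1+N\,\mathbb E\operatorname{dist}(g(X_0),P(X_0)).\tag{2}
$$

Take $y(h,\Phi):=\Phi(\{h\ge L/2\})$. Define $g$ as in Lemma 2, with $g=0$ off the support of the chain. The first term of (2) is then at most $1/2$.

For the second term, write $X_t=(h^t,\Phi^t)$. Apply Lemma 3 to each coordinate with $u=L/16$, noting that $3L/32+1\le L/8$. Except with probability $4Ne^{-L^2/(512T)}\le1/(4N)$, we have

$$
\|h^t-h^0\|_\infty\le L/8\quad\text{for all }t\le T.\tag{3}
$$

Assume (3), fix $t\le T$, and let $K=\{h^t\ge L/2\}$. Then $K\supseteq\{h^0\ge3L/4\}$. Moreover, every coordinate in $K$ has level at least $L/4$ at all times up to $T$. So every table along the path is defined at $K$, and adjacency forces them all to agree there. Hence

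$$
y(X_t)=\Phi^t(K)=\Phi^0(K)\in P(X_0).
$$

Distance to a convex set is convex, and $\mathbb B$ has diameter $2$. Jensen's inequality therefore gives $\mathbb E\operatorname{dist}(g(X_0),P(X_0))\le2/(4N)$. The second term of (2) is at most $1/2$. ∎

### A.4 Proof of Theorem 3

We use the ledgers of A.1, with $L=\lceil1/\eta\rceil$.

*Proof of part 1.* Let $d\ge1$ be the largest integer with $k:=2^{d+2}-2\le n/2$, so that $d\asymp\log n$. Let $U$ indicate that some useful point is present, and let $\phi(h)\in\mathbb R^k$ be the payments to the useful points in $\mathcal D(h)$.

By soundness, $\phi(h)$ is nonnegative and vanishes at level $0$. It sums to $1$ if some level equals $L$. Averaging over relabelings of $[k]$ preserves these properties and does not increase the largest change under one attack. So we may assume that $\phi$ commutes with permutations.

Partition $[k]$ into blocks $B_0,\dots,B_d$ with $|B_i|=2^{i+1}$. Let $h$ equal $\lfloor L(1-i/d)\rfloor$ on $B_i$. Then $\phi(h)$ takes a constant value $p_i$ on $B_i$, with $p_d=0$ and $\sum_i2^{i+1}p_i=1$.

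For each $i<d$, exchange the levels of $2^i$ points of $B_i$ with those of $2^i$ points of $B_{i+1}$. The blocks are large enough for all these exchanges to be disjoint. Call the result $h'$. Then

$$
\|\phi(h)-\phi(h')\|_1=\sum_{i<d}2^{i+1}|p_i-p_{i+1}|\ge1-\frac12\sum_{i\ge1}2^{i+1}p_i\ge\frac12 .
$$

Each of $h$ and $h'$ reaches their coordinatewise minimum in at most $\lceil L/d\rceil$ attacks. So some attack changes the payments by at least

$$
\frac1{4\lceil L/d\rceil}\gtrsim\min\{1,\eta\log n\}.
$$

One point of $B_0$ stays at level $L$ throughout. The total payment therefore stays $1$, and half of the change is a gain. ∎

Part 2 and Theorem 4 use two lemmas, proved in A.4.1. Take $3k$ useful points, divided into sets $A$, $A'$ and $Q$ of size $k$. Keep $A$ and $A'$ at level $L$. For an integer $w\ge4\sqrt k$, let $\psi(t):=\max\{-w,\min\{t,w\}\}$. For a set $S$ of useful points, define

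$$
U_G(S):=\frac{|S|+\psi(|S\cap A|-|S\cap A'|)\,G(S\cap Q)}{3k}.
$$

**Lemma 5 (Encoding a test in a payment).** *Suppose $G:2^Q\to[0,1]$ changes by at most $1/w$ when one point is added. Then $U_G$ is monotone. There is a function $\kappa:[0,1]\to[7/8,1]$, depending only on $k$ and $w$, such that every cleaning $K$ satisfies*

$$
\mathrm{FGSV}_K(A)=\frac13+\frac13\int_0^1\kappa(t)\,\mathbb E\,G(K_t)\,dt .
$$

*Here $K_t$ keeps each point of $K\cap Q$ independently with probability $t$.*

Next we define a random attack. Let $k=2m\ell$ with $1\le\ell\le L$. Assign to the points $j\in Q$ pairs $(\lambda_j,\sigma_j)\in[\ell]\times\{\pm1\}$ uniformly at random, using each pair exactly $m$ times. Put

$$
\lambda'_j:=\lambda_j-\mathbf 1\{\sigma_j=-1\}.
$$

Let $\mathcal D$ and $\mathcal D'$ give $j$ the levels $\lfloor\lambda_jL/\ell\rfloor$ and $\lfloor\lambda_j'L/\ell\rfloor$, respectively. Then $\mathcal D'$ arises from $\mathcal D$ by at most $\lceil L/\ell\rceil$ attacks. Every cleaning of $\mathcal D'$ contains $Q_+:=\{\lambda'=\ell\}$ and avoids $Q_-:=\{\lambda'=0\}$. Both sets have size $m$. For $S\subseteq Q$, write

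$$
\sigma(S):=\sum_{j\in S}\sigma_j,\qquad Z(S):=\sigma(S)-|S\cap Q_+|+|S\cap Q_-| .
$$

**Lemma 6 (Each ledger hides the signs).** *Fix $S\subseteq Q$. Given $\lambda$, the variable $\sigma(S)$ is symmetric, has variance at most $k/2$, and exceeds $w$ with probability at most $e^{-w^2/k}$. Given $\lambda'$, the same holds for $Z(S)$.*

*Proof of part 2.* Let $k_0:=\lfloor n/6\rfloor$, and take

$$
\ell:=\min\{L,\lfloor k_0/2\rfloor\},\qquad m:=\lfloor k_0/(2\ell)\rfloor,\qquad w:=\lceil4\sqrt k\rceil .
$$

Then $k\asymp n$, and at most $6k\le n$ entries are eligible.

Fix a ledger. Consider $U\mapsto\nu(A)$ as a linear functional on the finite-dimensional space of utilities of the useful points. By soundness and scaling, it is everywhere at most $\max_K\mathrm{FGSV}_K(A)$. By the separating hyperplane theorem, it is a convex combination of the functionals $\mathrm{FGSV}_K(A)$. The weights depend on the ledger but not on $U$.

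Use the test $G(S):=\frac12+\psi(\sigma(S))/(2w)$. By Lemma 6, $\mathbb E[G(S)\mid\lambda]=\frac12$ for every $S$.

Now condition on $\lambda'$. Let $S$ avoid $Q_-$, and put $a:=|S\cap Q_+|\le m$, so that $\sigma(S)=a+Z(S)$. Chebyshev's inequality gives $|Z(S)|\le w/2$ with probability at least $7/8$. Since $Z(S)$ is symmetric and $\psi$ is odd and nondecreasing,

$$
\mathbb E[\psi(\sigma(S))\mid\lambda']=\mathbb E[\psi(a+Z(S))-\psi(Z(S))\mid\lambda']\ge\frac78\min\Big\{a,\frac w2\Big\}\ge\frac78\cdot\frac am\min\Big\{m,\frac w2\Big\}.
$$

For every cleaning $K$ of $\mathcal D'$, we have $\mathbb E|K_t\cap Q_+|=tm$. By Lemma 5, the expected payment of $A$ in $\mathcal D'$ exceeds that in $\mathcal D$ by at least

$$
\frac13\Big(\frac78\Big)^2\frac{\min\{m,w/2\}}{4w}\gtrsim\min\Big\{1,\frac m{\sqrt k}\Big\}.
$$

Some single attack achieves a fraction $1/\lceil L/\ell\rceil$ of this gain. If $\ell=L$, the result is of order $\min\{1,\sqrt k/L\}$. If $\ell<L$, then $m=1$ and $k=2\ell$, and the result is of order $\sqrt k/L$. In both cases it is $\gtrsim\min\{1,\eta\sqrt n\}$. ∎

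#### A.4.1 Technical lemmas used in the proof of Theorem 3

*Proof of Lemma 5.* Adding a useful point raises $|S|$ by $1$ and changes the product $\psi G$ by at most $1$. Also, $U_G$ equals $0$ on the empty set and $1$ on the full set. So $U_G$ is monotone.

Owen's formula [15] states that a player's Shapley value is the integral, over $t\in[0,1]$, of its expected marginal contribution when each other player is present independently with probability $t$. For $j\in A$, this marginal contribution is

$$
\frac{1+\mathbf 1\{-w\le W<w\}\,G(K_t)}{3k}.
$$

Here $W$ is the difference of independent $\mathrm{Bin}(k-1,t)$ and $\mathrm{Bin}(k,t)$ variables, and is independent of $K_t$. Since $\mathbb EW^2\le2k$, we have $\kappa(t):=\mathbb P(-w\le W<w)\ge1-2k/w^2\ge7/8$. Summing over $j\in A$ gives the formula. ∎

*Proof of Lemma 6.* Given $\lambda$, the signs are uniformly balanced within each class $\{\lambda=i\}$, independently across classes. Generate them by choosing a uniform perfect matching in each class and giving each matched pair opposite signs at random. Given the matchings, $\sigma(S)$ is a sum of at most $k/2$ independent uniform signs. All three claims follow, the last by Hoeffding's inequality.

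Given $\lambda'$, the signs equal $+1$ on $Q_+$ and $-1$ on $Q_-$. Within each class $\{\lambda'=i\}$ with $0<i<\ell$, they are again uniformly and independently balanced. Since $Z(S)$ is the sum of the signs of $S$ over these classes, the same argument applies. ∎

### A.5 Proof of Theorem 4

*Proof of part 1.* We replace the $n$ entries by about $\Lambda b$ random bundles, using the Poisson coupling of [16], and apply Theorem 2 to the bundles.

**Construction.** Label the eligible entries as in A.2. Split $[n]$ into $b$ fixed blocks of size at most $k:=\lceil n/b\rceil$. Draw

$$
M:=\lceil2\eta^{-2}\log(4^n/\eta)\rceil
$$

uniform permutations of $[n]$. Let $\widetilde F(K)$ be the average of the vectors of marginal contributions along the orders they induce on $K$. For monotone $U$, each such vector has $\ell_1$ norm at most $1$. Hoeffding's inequality, with a union bound over sets and sign vectors, gives

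$$
\max_K\|\widetilde F(K)-\mathrm{SV}_K\|_1\le\eta\tag{4}
$$

except with probability $4^ne^{-M\eta^2/2}\le\eta$.

On each block, let $\mu_x$ be the product law that includes label $j$ with probability $e^{\theta_j}/(1+e^{\theta_j})$, where $\theta_j:=\Lambda(2x_j-1)$. For each block and each subset $S$ of it, take an independent unit-rate Poisson process on $(0,\infty)$. Each point $\tau$ of this process is a *bundle* with contents $S$ and score

$$
y:=\chi\Big(2-\frac{\tau}{\Lambda\mu_x(S)}\Big).
$$

A bundle is *active* if $y>0$. Each block has a $\mathrm{Poisson}(2\Lambda)$ number of active bundles, whose contents are independent draws from $\mu_x$. The number with score $1$ is $\mathrm{Poisson}(\Lambda)$.

Call the outcome *regular* if all of the following hold:

- every block has a bundle of score $1$;
- at most $6\Lambda b$ bundles are active;
- every active bundle contains all labels of its block with $x_j=1$ and none with $x_j=0$.

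These conditions fail with probabilities at most $be^{-\Lambda}$, $e^{-\Lambda}$ and $2\Lambda ne^{-\Lambda}$, respectively. Their sum is $O(\eta)$.

If the outcome is not regular, keep all eligible entries. Otherwise, label the active bundles by a uniform injection into $[N]$, where $N:=\max\{n,\lceil12\Lambda b\rceil\}$. Apply Theorem 2 with $\delta=\eta$ to the scores $y$ and the table $R\mapsto\widetilde F(\bigcup R)$, padded with zeros. Here $\bigcup R$ is the union of the contents of the bundles in $R$.

Draw $R$ from a convex combination given by property 1, and keep $\bigcup R$. Regularity makes this set a cleaning. By property 2, at most $2^{6\Lambda b}Mn$ evaluations are needed.

**Vulnerability.** We may assume $\Lambda\eta\sqrt k\le1$, since $\Gamma\le2$ always holds. Given an attack, use the same labels, permutations and Poisson processes for both ledgers. Lemma 1 gives $|\theta_j-\theta'_j|\le2\Lambda\eta$.

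The second derivative of $\log(1+e^\theta)$ is at most $1/4$. So for $S\sim\mu_x$, the variable $\log\{\mu_x(S)/\mu_{x'}(S)\}$ has mean between $0$ and $k\Lambda^2\eta^2/2$. It is a sum of at most $k$ independent terms, each with range at most $2\Lambda\eta$. By Hoeffding's inequality, it is within $\Lambda\eta\sqrt{2k\Lambda}$ of its mean except with probability $2e^{-\Lambda}$. In that case

$$
\big|\log\{\mu_x(S)/\mu_{x'}(S)\}\big|\le2\Lambda^{3/2}\eta\sqrt k.\tag{5}
$$

The same holds with $x$ and $x'$ exchanged. Thus (5) holds for all bundles active in either ledger, except with probability $8\Lambda be^{-\Lambda}=O(\eta)$. A bundle's score is a $2$-Lipschitz function of $\log\mu_x(S)$. Hence (5) gives $\|y-y'\|_\infty\le4\Lambda^{3/2}\eta\sqrt k$.

With probability $1-O(\eta)$, both outcomes are regular, (5) holds, and (4) holds for all sets of entries eligible in either ledger. At most $N$ bundles are then active in either ledger, so we can label them jointly as in A.2. By property 3 and (4), the conditional mean payments differ by at most

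$$
2\eta+O\big(\Lambda^{3/2}\eta\sqrt k\,\log N\big).
$$

The remaining event contributes $O(\eta)$. Since $\log N\lesssim\Lambda$, part 1 follows. ∎

*Proof of part 2.* **Upper bound.** In the stated range, $\Lambda\asymp\log n$. Take $b=\lceil Cn\eta^2\Lambda^5\rceil$ with $C$ large. If $b\le n$, part 1 gives $\Gamma\le0.1$. A constant number of independent cleanings and orderings then estimates a group's payment to the required accuracy. If $b>n$, use Theorem 1, which gives $\Gamma\le0.1$ for small $c_0$ and needs at most $2^n\le2^b$ evaluations. In both cases $\log N_{\rm eval}\lesssim n\eta^2\log^6n$.

**Lower bound.** We hide a random balanced partition from the algorithm, a standard device for value-query lower bounds [17]. Use the random attack of A.4 with

$$
\ell:=L,\qquad w:=\lfloor n/(96L)\rfloor,\qquad m:=8w .
$$

It is a single $\varepsilon$-attack, and $6k\le n$. For large $C_0$, we have $w^2/k=w/(16L)\asymp n\eta^2$ and $w^2/k\ge16$, so Lemma 5 applies. Define three tests:

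$$
G_0:=0,\qquad G_1(S):=\chi\Big(\frac{|S\cap Q_+|-|S\cap Q_-|}{w}-2\Big),\qquad G_*(S):=\min\Big\{G_1(S),\ \chi\Big(\frac{\sigma(S)}w-1\Big)\Big\}.
$$

Each changes by at most $1/w$ when a point is added.

By Lemma 5 and soundness, $A$ is paid exactly $1/3$ on $(\mathcal D,U_{G_0})$. For a cleaning $K$ of $\mathcal D'$, we have $G_1(K_t)=1$ whenever $|K_t\cap Q_+|\ge m/2$. For uniform $t$, this count is uniform on $\{0,\dots,m\}$. So $A$ is paid at least $1/3+7/48$ on $(\mathcal D',U_{G_1})$.

The test $G_*$ imitates both of the others:

$$
G_*(S)=G_0(S)\ \text{ unless }\sigma(S)>w,\qquad G_*(S)=G_1(S)\ \text{ unless }Z(S)<-w .
$$

Suppose a defense makes fewer than $\frac16e^{w^2/k}$ evaluations. Its run on $(\mathcal D,U_{G_0})$ depends only on $\lambda$ and its coins. By Lemma 6, it queries a set on which $U_{G_*}$ differs with probability less than $1/6$. Its run on $(\mathcal D',U_{G_1})$ depends only on $\lambda'$ and its coins, and the same bound holds.

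We can therefore fix $(\lambda,\sigma)$ so that both probabilities, now over the coins alone, are less than $1/3$. With positive probability, the runs on $(\mathcal D,U_{G_0})$ and $(\mathcal D,U_{G_*})$ coincide and are both accurate. So $A$ is paid at most $1/3+0.02$ on $(\mathcal D,U_{G_*})$. In the same way, it is paid at least $1/3+7/48-0.02$ on $(\mathcal D',U_{G_*})$.

The attack thus gains at least $7/48-0.04>0.1$ under the monotone utility $U_{G_*}$, a contradiction. Hence $\log N_{\rm eval}\ge w^2/k-\log6\gtrsim n\eta^2$. ∎

### A.6 Proof of Proposition 2

We work on the at most $n$ entries that are eligible in either ledger.

For part 1, the two laws of $K$ have Hellinger affinity $\alpha=\prod_j\cos(\pi(x_j-x_j')/2)$. Their $\ell_1$ distance is at most

$$
2\sqrt{1-\alpha^2}\le2\Big(\sum_j\sin^2\frac{\pi(x_j-x'_j)}2\Big)^{1/2}\le\pi\eta\sqrt n .
$$

The claim follows because $\|\mathrm{SV}_K\|_1\le1$.

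For parts 2 and 3, keep each entry $i$ independently with probability $q_i$. Let $\bar U(q)$ be the expected utility and $\phi(q)$ the expected Shapley vector. Both are multilinear in $q$, and $\|\partial_i\phi\|_1\le2$. Owen's formula gives $\phi_j(q)=q_j\int_0^1\partial_j\bar U(tq)\,dt$. Differentiating,

$$
\sum_iq_i\|\partial_i\phi(q)\|_1\le1+J(q),\qquad J(q):=\int_0^1t\sum_{i\ne j}q_iq_j|\partial_i\partial_j\bar U(tq)|\,dt .
$$

The link satisfies $q'(x)=\{q(x)+1/(n-1)\}\log n$. Integrating along the segment from $x$ to $x'$ gives

$$
\Gamma\le\Big(1+\sup J+\frac{2n}{n-1}\Big)\eta\log n\le(5+\sup J)\,\eta\log n .
$$

If $U$ is submodular, all mixed derivatives are nonpositive. With $v(t):=\bar U(tq)$,

$$
J=-\int_0^1t\,v''(t)\,dt=v(1)-v'(1)\le1 .
$$

This proves part 2.

For part 3, let $R$ contain each entry $i$ independently with probability $tq_i$. Then

$$
t^2\sum_{i\ne j}q_iq_j|\partial_i\partial_j\bar U(tq)|\le\mathbb E\sum_{i\ne j\in R}\frac{\beta}{|R|^2}\le\beta\,\mathbb P(|R|\ge2)\le\beta\min\{1,nt\}.
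$$

Dividing by $t$ and integrating gives $J\le\beta(1+\log n)$. ∎
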